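# The Price of Label Noise: Exact Limits of Model-Agnostic Label Cleaning

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that find label errors start from out-of-sample predicted probabilities, and their guarantees assume that these probabilities are nearly ideal. We determine when such probabilities can be obtained at all. Suppose that some learner, about which nothing else is known, is accurate when a $1/K$ fraction of a dataset is labeled with noise matrix $R$, for example without noise. We are given the whole dataset labeled with noise matrix $T$. We prove that all but a vanishing fraction of the true labels can always be recovered if $K>K^*=\sup_p I_R(p)/I_T(p)$, where $I$ is mutual information, and that this fails if $K<K^*$. Below this exchange rate, we give an exact formula for the least attainable divergence between predicted and ideal probabilities. The formula also holds when $T$ is unknown. Instance-dependent noise has the same exchange rate as the worst class-conditional noise it allows. Procedures that train the learner only subexponentially many times have a second exact rate, which pruning and relabeling attain.

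## 1 Introduction

Confident learning (CL; Northcutt et al., 2021) finds label errors without committing to a model. It takes predicted probabilities from any classifier, thresholds them class by class, and counts the results to estimate the joint distribution of noisy and true labels. Its theorems apply when the probabilities are close enough to *ideal*, meaning equal to the columns of the noise matrix. They do not say when noisy labels carry enough information to produce such probabilities.

Behind this gap is a question that arises whenever a dataset is built. If a model works with a given amount of well-labeled data, how much badly labeled data is needed to do the same job?

For a fixed hypothesis class and binary flip rate $\eta$, the classical answer is a factor of about $(1-2\eta)^{-2}$, up to constants and logarithms (Angluin & Laird, 1988; Massart & Nédélec, 2006). For general noise matrices there are upper and lower bounds, which need not match (van Rooyen & Williamson, 2018). For general learners there is a reduction whose overhead is polynomial in the inverse error (Hopkins et al., 2022). These results do not determine the rate for a given pair of annotators.

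We make two main contributions. First, we find the exchange rate between any two noise matrices, together with the exact limit on predicted probabilities when the data fall short of that rate. The upper bounds hold for every learner and every dataset, and they extend to unknown and to instance-dependent noise. Second, we find the exact rate for procedures that call the learner a limited number of times. It follows that fast methods such as CL need some assumption about how the learner behaves on noisy labels.

Section 2 sets up the problem, Section 3 describes the procedure, and Section 4 states the results. Section 5 evaluates the rates for standard kinds of noise. Related work and conclusions follow in Sections 6 and 7. Proofs are in the Appendix.

## 2 Framework and Problem Set-up

A dataset has $n$ fixed examples with true labels $z\in[m]^n$. A *noise matrix* $T$ is an $m\times m$ column-stochastic matrix. Its column $T_j$ is the distribution of the label given to an example of class $j$.

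**Assumptions.** We observe independent noisy labels $\tilde y_k\sim T_{z_k}$ for $k\in[n]$. A *learner* $A$ is any map from a labeled subsample $v\in([m]\cup\{\text{blank}\})^n$ to predictions $A(v)\in[m]^n$. It may use the features in any way. We also fix a *reference* noise matrix $R$ and a real number $K>1$. Clean reference labels correspond to $R=\mathrm{Id}$.

**Notation.** Logarithms are natural. For a distribution $p$ on $[m]$, let
$$I_T(p)=\sum_j p_j\,\mathrm{KL}(T_j\Vert Tp)$$
be the mutual information between a class drawn from $p$ and its noisy label. In particular, $I_{\mathrm{Id}}$ is the entropy $H$. Let $e_T(p)=1-\sum_i\max_jT_{ij}p_j$ be the least error in guessing that class from its label. Write $\Delta=\min_{j\ne l}\mathrm{TV}(T_j,T_l)$ and $\omega(\varepsilon)=\varepsilon\log(em/\varepsilon)$ for $\varepsilon\in[0,1]$. A subscript $-k$ blanks entry $k$.

**Definition 1 (Plausible Labelings).** Given $z$, draw $V_1,\dots,V_n$ independently: $V_k\sim R_{z_k}$ with probability $1/K$, and $V_k$ is blank otherwise. Put
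$$\varepsilon(z)=\frac1n\sum_k\Pr\big[A(V_{-k})_k\ne z_k\big],\qquad \mathcal Z_\varepsilon=\{z:\varepsilon(z)\le\varepsilon\}.$$

Our only assumption about the learner is that the true labeling lies in $\mathcal Z_\varepsilon$. For i.i.d. examples and an ordinary supervised learner, the mean of $\varepsilon(z)$ is the test error after training on a $\mathrm{Binomial}(n-1,1/K)$ number of reference labels. The reference labels are hypothetical and are never observed.

**Goal.** We want out-of-sample probabilities $\hat p_k=\hat p_k(\tilde y_{-k})$ and possibly randomized label estimates $\hat z=\hat z(\tilde y)$ with small
$$L(z)=\frac1n\sum_k\mathbb E\,\mathrm{KL}(T_{z_k}\Vert\hat p_k),\qquad \mathrm{err}(z)=\frac1n\sum_k\Pr[\hat z_k\ne z_k].$$
Here $L$ is the excess cross-entropy over the ideal probabilities, and $\mathrm{err}$ is the fraction of examples counted in a wrong cell of the joint.

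**Definition 2 (Floors).** The *probability floor* is
$$L^*(K)=\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_A\ \inf_{\hat p}\ \max_{z\in\mathcal Z_\varepsilon}L(z),$$
where an empty maximum is zero. The *error floor* $\mathrm{err}^*(K)$ is defined in the same way from $\mathrm{err}$.

## 3 Methods

The procedure has three steps.

**Cross-validate.** Run $A$ on every labeled subsample and form $\mathcal Z_\varepsilon$. This step does not use the noisy labels.

**Predict.** Choose $\hat p$ to minimize $\max_{z\in\mathcal Z_\varepsilon}L(z)$. This is a finite-dimensional convex program. If $T$ is unknown, take the maximum over a grid of noise matrices as well, with the offsets given in Appendix A.4.

**Count.** If $T$ is known, let $\hat z_k$ index the column of $T$ nearest to $\hat p_k$ in total variation. If $T$ is unknown, use per-class thresholds in the manner of CL. Given a lower bound $\alpha$ on the class frequencies, let $t_j$ be the $\lceil\alpha n/2\rceil$-th largest of $\hat p_{1j},\dots,\hat p_{nj}$, and set
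$$\hat z_k=\arg\max_j\,(\hat p_{kj}-t_j).\tag{1}$$
Flag the examples with $\hat z_k\ne\tilde y_k$. Estimate the joint by $\hat Q_{ij}=\frac1n\#\{k:\tilde y_k=i,\ \hat z_k=j\}$.

The first step makes $(m+1)^n$ calls to $A$. Theorem 4 shows that exponentially many calls are necessary in general.

## 4 Theory

### 4.1 Known Class-Conditional Noise

Define the *exchange rate*
$$K^*=K^*(R,T)=\inf\{\kappa\ge0: I_R(p)\le\kappa I_T(p)\text{ for all }p\}\in[0,\infty].$$
Also define
$$\Phi(K)=\max\big\{\mathbb E\,I_T(p):\ \mathbb E\,I_R(p)\ge K\,\mathbb E\,I_T(p)\big\},\qquad \Gamma(\beta)=\max_p\,[I_R(p)-\beta I_T(p)].$$
The maximum in $\Phi$ is over random distributions $p$ that take finitely many values.

Two lemmas give the upper bound. The first applies to any prior on the plausible labelings, however dependent the labels are.

**Lemma 1 (Bayes Loss).** *Let $Z$ have any distribution on $\mathcal Z_\varepsilon$. Let $\rho(a)$ be the least expected value of $L$ when each $\hat p_k$ sees each other noisy label independently with probability $a$. For $a\in(0,1]$ and every real $\beta<aK$,*
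$$\rho(a)\le\frac{\Gamma(\beta)+K\omega(\varepsilon)}{aK-\beta}.$$

**Lemma 2 (Duality).** $\Phi(K)=\inf_{\beta<K}\Gamma(\beta)/(K-\beta)$.

**Theorem 1 (Exact Floor).** *For all noise matrices $R,T$ and every $K>1$ with $K\ne K^*$,*
$$L^*(K)=\Phi(K).$$
*Moreover, for every $n$, $A$, $K>1$ and $z\in\mathcal Z_\varepsilon$, the procedure of Section 3 satisfies*
$$L(z)\le\inf_{\beta<K}\frac{\Gamma(\beta)+K\omega(\varepsilon)}{K-\beta}.\tag{2}$$

**Corollary 1.1 (Exchange Rate).** *Let $T$ have distinct columns. If $K>K^*$, then for every $n$, $A$ and $z\in\mathcal Z_\varepsilon$,*
$$\mathrm{err}(z)\le\frac{2K\,\omega(\varepsilon)}{\Delta^2(K-K^*)},$$
*so $\mathrm{err}^*(K)=0$. If $1<K<K^*$, then $\mathrm{err}^*(K)>0$.*

Thus $T$ can replace $R$ for every accurate learner, with arbitrarily little extra data, exactly when $I_T\ge I_R$ everywhere. Comparing the two at the class prior alone is not enough. During learning, the relevant $p$ is the current belief about one example, which can lie anywhere in the simplex.

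For clean reference labels, the shape of the floor depends on
$$D=D(T)=\min_{j\ne l}\mathrm{KL}(T_j\Vert T_l).$$
Let $\mu=\max_l\#\{j\ne l:\mathrm{KL}(T_j\Vert T_l)=D\}$.

**Corollary 1.2 (Three Kinds of Noise).** *Let $R=\mathrm{Id}$, fix $T$ with columns not all equal, and let $K\to\infty$.*

1. *If $D=0$, then $L^*(K)=\Theta(1/K)$ and $\mathrm{err}^*(K)\ge1/2$.*
2. *If $0<D<\infty$, then $K^*=\infty$, $L^*(K)=(e\mu D+o(1))\,e^{-KD}$, and $\mathrm{err}^*(K)=\Theta(e^{-KD})$.*
3. *If $D=\infty$, then $K^*<\infty$, and both floors vanish for $K>K^*$.*

The first case describes duplicated classes. The third holds exactly when no column's support is contained in another's. So the zero pattern of $T$ alone decides whether a clean label is worth a bounded number of noisy ones. This gives a precise role to *sparsity*, which Northcutt et al. (2021) study empirically.

### 4.2 Unknown and Instance-Dependent Noise

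**Theorem 2 (Unknown Noise Matrix).** *There are predictors $\hat p$, depending only on $n,A,R,K,\varepsilon$, such that for every $T$,*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_A\ \max_{z\in\mathcal Z_\varepsilon}L(z)\le\Phi(K).$$

Naming the classes requires an identifiability condition. We use a strict form of the row condition from CL.

**Corollary 2.1 (Joint Estimation).** *Suppose that $T_{jj}\ge T_{jl}+g$ for all $j\ne l$, where $g>0$, and that each true class has at least $\alpha n$ examples. Let $Q$ be the empirical joint of $(\tilde y,z)$. For any $\hat p$, rule (1) gives*
$$\tfrac12\,\mathbb E\Vert\hat Q-Q\Vert_1\le\mathrm{err}(z)\le\frac{24\,L(z)}{\alpha g^2}.$$

Together these results estimate the joint consistently whenever $K>K^*$, with no assumption on predicted probabilities. We next remove the class-conditional assumption.

**Condition 1 (Per-Example Noise).** We are given pairwise disjoint, nonempty, compact convex sets $\mathcal T_1,\dots,\mathcal T_m$ of label distributions. The labels are independent, and the distribution of $\tilde y_k$ is an unknown member of $\mathcal T_{z_k}$ that may depend on $k$ and on all of $z$.

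For example, $\mathcal T_j=\{\nu:\nu_j\ge1-\eta\}$ with $\eta<1/2$ is Massart noise. Let $\mathcal T$ be the set of matrices with $T_j\in\mathcal T_j$ for all $j$. In the next theorem, the maximum in $\mathrm{err}^*$ also ranges over all noise allowed by Condition 1.

**Theorem 3 (Per-Example Noise).** *Under Condition 1, let $K^*_{\mathcal T}=\sup_{T\in\mathcal T}K^*(R,T)$. Then $\mathrm{err}^*(K)=0$ for $K>K^*_{\mathcal T}$, and $\mathrm{err}^*(K)>0$ for $1<K<K^*_{\mathcal T}$. If $R=\mathrm{Id}$ and $D_{\mathcal T}=\min_{T\in\mathcal T}D(T)$ is finite, then $\mathrm{err}^*(K)=e^{-(D_{\mathcal T}+o(1))K}$.*

### 4.3 Limited Retraining

A *wrapper* knows $n,K,R,T,\varepsilon$, but it can access $A$ only by calling it on labeled subsamples of its choice. The simplest wrappers prune and relabel. They keep an example labeled $i$ and give it label $i'$ with probability $M_{i'i}$. Here $M$ belongs to the set $\mathcal M$ of nonnegative matrices with column sums at most one. Define
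$$K_{\rm pr}=\inf\{\kappa\ge1: R/\kappa=MT\text{ for some }M\in\mathcal M\}\in[1,\infty].$$

**Theorem 4 (Pruning and Relabeling).** *If $K\ge K_{\rm pr}$, a wrapper making $n$ calls achieves $\mathrm{err}(z)=\varepsilon(z)$ for every $A$ and $z$.*

*If $1<K<K_{\rm pr}$, there is $c>0$ with the following property. For each $\varepsilon>0$ and each wrapper making at most $e^{cn}$ calls, some $A$ and $z\in\mathcal Z_\varepsilon$ have*
$$\mathrm{err}(z)\ge e_T(\mathrm{unif})-o(1),\qquad\text{where } e_T(\mathrm{unif})>0.$$

Between $K^*$ and $K_{\rm pr}$, therefore, the label errors can always be found, but some learners must be trained exponentially many times.

## 5 Worked Examples

We report no experiments. Instead we evaluate the rates for two standard noise families, with derivations in Appendix B.

**Symmetric binary noise.** If $R$ and $T$ flip labels at rates $0<\sigma<\eta<1/2$, then
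$$K^*=\frac{(1-2\sigma)\log\frac{1-\sigma}{\sigma}}{(1-2\eta)\log\frac{1-\eta}{\eta}}.\tag{3}$$

**Pair flips.** Let $m\ge4$ be even, and let each class flip to its cyclic successor with probability $\eta\in(0,1/2]$. Against clean labels, $K^*=1/\eta$.

| Reference $R$ | Given $T$ | $K^*$ | $K_{\rm pr}$ |
|---|---|---|---|
| binary, 5% flips | binary, 20% flips | $\approx3.19$ | $\infty$ |
| clean | 10 classes, 40% pair flips | $2.5$ | $\infty$ |
| clean | binary, 20% flips | $\infty$, with $D\approx0.83$ | $\infty$ |

In the first row, the $(1-2\eta)^{-2}$ rule suggests $2.25$ and the ratio of channel capacities suggests $2.57$. Both are too small for some learners.

## 6 Related Work

**Label noise estimation.** Patrini et al. (2017) read the noise matrix from high-scoring examples. Northcutt et al. (2021) count with per-class thresholds and suggest percentile thresholds as a variant. Rule (1) adapts these ideas. De Juan et al. (2026) give guarantees for estimating $T$ through selective classification. Our question is what such methods can achieve when only performance on reference labels is promised.

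**The value of noisy labels.** Van Rooyen and Williamson (2018) study the relative worth of corrupted data through reconstruction norms and contraction coefficients. Hopkins et al. (2022) obtain noise tolerance by running a learner on many labelings, as our first step does. Xu et al. (2026) value a weak label by its normalized mutual information with the true label. Corollary 1.1 shows that a guarantee for all learners requires the worst such ratio over all class distributions.

**Comparison of channels.** This is the closest earlier work, and it supplies our main tools. The relation $I_T\ge I_R$ is the *more capable* order of Körner and Marton (1977). Their coding theorem allows codewords to be discarded, whereas a cleaning procedure must handle every plausible labeling.

Inequality (6) below is the tensorization of this order, in the quantitative form of Kougang-Yombi and Hązła (2024). They use it to bound conditional entropies and list sizes. Identity (5) is the area theorem (Ashikhmin et al., 2004). Roozbehani and Polyanskiy (2019) use channel comparison and the area theorem to bound bit error rates of codes. Hązła et al. (2021) pass from erasures to errors for linear codes. What we add is the exact floor, its attainment for every labeling, and the consequences in Section 4.

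**Other borrowed ideas.** Our converse is related to the vanishing of extrinsic information above capacity (Peleg et al., 2005). Least favorable priors for prediction appear in Komaki (2011), and $D$ plays the role of a capacity per unit cost (Verdú, 1990). Theorem 3 parallels the theory of arbitrarily varying channels (Blackwell et al., 1960). The quantity $K_{\rm pr}$ comes from Blackwell's (1953) order. The hard learner in Theorem 4 releases a secret only on typical inputs, an idea from Ishai et al. (2022).

## 7 Conclusion and Future Work

Two mutual information functions determine what any model-agnostic method can guarantee from noisy labels in the high-accuracy limit. Ignorance of the noise matrix does not raise the probability floor, and instance dependence does not raise the worst-case exchange rate. A limit on retraining can raise that rate to infinity.

These limits are worst-case, so particular learners may do better. We have not determined the floors at $K=K^*$, the exact value of a positive error floor, or the exact tradeoff at fixed $\varepsilon>0$. It would also be useful to find broad families of learners that reach $K^*$ efficiently.

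## References

- Angluin, D., & Laird, P. (1988). Learning from noisy examples. *Machine Learning*, 2.
- Ashikhmin, A., Kramer, G., & ten Brink, S. (2004). Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inf. Theory*, 50.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24.
- Blackwell, D., Breiman, L., & Thomasian, A. (1960). The capacities of certain channel classes under random coding. *Ann. Math. Statist.*, 31.
- Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 59.
- de Juan, X., Mazuelas, S., Zhu, Y., & Scott, C. (2026). Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829.
- Hązła, J., Samorodnitsky, A., & Sberlo, O. (2021). On codes decoding a constant fraction of errors on the BSC. *STOC*.
- Hopkins, M., Kane, D., Lovett, S., & Mahajan, G. (2022). Realizable learning is all you need. *COLT*.
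- Ishai, Y., Korb, A., Lou, P., & Sahai, A. (2022). Beyond the Csiszár–Körner bound: best-possible wiretap coding via obfuscation. *CRYPTO*.
- Komaki, F. (2011). Bayesian predictive densities based on latent information priors. *J. Statist. Plann. Inference*, 141.
- Körner, J., & Marton, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory*.
- Kougang-Yombi, D., & Hązła, J. (2024). A quantitative version of more capable channel comparison. arXiv:2401.14214.
- Massart, P., & Nédélec, É. (2006). Risk bounds for statistical learning. *Ann. Statist.*, 34.
- Northcutt, C., Jiang, L., & Chuang, I. (2021). Confident learning: estimating uncertainty in dataset labels. *JAIR*, 70.
- Patrini, G., Rozza, A., Menon, A., Nock, R., & Qu, L. (2017). Making deep neural networks robust to label noise: a loss correction approach. *CVPR*.
- Peleg, M., Sanderovich, A., & Shamai, S. (2005). On extrinsic information of good codes operating over discrete memoryless channels. arXiv:cs/0504028.
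- Roozbehani, H., & Polyanskiy, Y. (2019). Low density majority codes and the problem of graceful degradation. arXiv:1911.12263.
- Shannon, C. (1957). Certain results in coding theory for noisy channels. *Information and Control*, 1.
- Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, 8.
- van Rooyen, B., & Williamson, R. (2018). A theory of learning with corrupted labels. *JMLR*, 18.
- Verdú, S. (1990). On channel capacity per unit cost. *IEEE Trans. Inf. Theory*, 36.
- Xu, B. C., James, J., & Ryu, A. (2026). From theory to decision rule: calibrating the noisy-label crossover for vision-language model weak supervision across three medical-imaging benchmarks. arXiv:2605.24771.

## Appendix A. Theorems and Proofs

We use the following standard facts.

**Log-loss.** We have $\sum_jp_j\mathrm{KL}(T_j\Vert\nu)=I_T(p)+\mathrm{KL}(Tp\Vert\nu)$. So the Bayes loss at posterior $p$ is $I_T(p)$.

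**Separation.** If $T_l$ is a column nearest to $\nu$, then $\mathrm{TV}(T_j,\nu)\ge\Delta/2$ for $j\ne l$. Pinsker's inequality gives
$$\mathrm{KL}(T_j\Vert\nu)\ge\Delta^2/2\quad(j\ne l),\qquad I_T(p)\ge\tfrac{\Delta^2}{2}\big(1-\max_jp_j\big).\tag{4}$$

**Minimax** (Sion, 1958). Suppose the rules form a compact convex set and each parameter's risk is convex and continuous in the rule. Then the minimax risk is the supremum of the Bayes risks over finitely supported priors.

**Random codes** (Shannon, 1957; Cuff, 2013). Let $O$ be the output of a finite channel with input $Z\sim P$, and let $\iota=\log[P(O\mid Z)/P(O)]$. Draw $N$ codewords independently from $P$ and send one chosen uniformly. For every $s>0$, on average over the codebook:

- **(C1)** the best decoder errs with probability at most $\Pr[\iota\le\log N+s]+e^{-s}$;
- **(C2)** the output law is within $\ell_1$ distance $2\Pr[\iota>\log N-s]+e^{-s/2}$ of the law of $O$.

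### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Draw $V$ and the noisy labels $Y$ independently given $Z$. Let $W^b$ keep each entry of $Y$ independently with probability $b$, and put $G(b)=I(Z;W^b)/n$. Differentiating
$$nG(b)=\sum_{S\subseteq[n]}b^{|S|}(1-b)^{n-|S|}I(Z;Y_S)$$
gives
$$G'(b)=\frac1n\sum_kI(Z;Y_k\mid W^b_{-k}).\tag{5}$$
Each term equals $H(Y_k\mid W^b_{-k})-H(Y_k\mid Z_k)$. Hence $G'=\rho$, and $\rho$ is nonincreasing.

Let $\varepsilon_k=\Pr[A(V_{-k})_k\ne Z_k]$. These numbers average at most $\varepsilon$. Fano's inequality gives $H(Z_k\mid V)\le\omega(\varepsilon_k)$. Since $\omega$ is concave and increasing, $H(Z\mid V)\le n\omega(\varepsilon)$. Therefore
$$G(a)\le H(Z)/n\le I(Z;V)/n+\omega(\varepsilon).$$

*Case 1: $\beta\ge0$.* Set $b=\beta/K$, $W=W^b$ and $U_k=(V_{<k},W_{>k})$. Telescoping the quantities $I(Z;V_{\le k},W_{>k})$ gives
$$I(Z;V)-I(Z;W)=\sum_k\big[I(Z;V_k\mid U_k)-I(Z;W_k\mid U_k)\big]\le n\Gamma(\beta)/K.\tag{6}$$
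For the inequality, condition on a value of $U_k$ and let $p$ be the posterior of $Z_k$. The bracket then equals $I_R(p)/K-bI_T(p)$. It follows that
$$(a-b)\rho(a)\le G(a)-G(b)\le\Gamma(\beta)/K+\omega(\varepsilon).$$

*Case 2: $\beta<0$.* Let $p_k$ be the law of $Z_k$, so that $\frac1n\sum_kI_T(p_k)=\rho(0)\ge\rho(a)$. Then
$$\frac{I(Z;V)}n\le\frac1{nK}\sum_kI_R(p_k)\le\frac{\Gamma(\beta)+\beta\rho(a)}K.$$
Combining this with $a\rho(a)\le G(a)$ proves the claim. ∎

*Proof of Lemma 2.* Let $\mathcal S$ be the convex hull of the points $(I_T(p),I_R(p))$. It is compact and contains $(0,0)$, and $\Phi(K)=\max\{t:(t,r)\in\mathcal S,\ r\ge Kt\}$. For a feasible point, $\Gamma(\beta)\ge r-\beta t\ge(K-\beta)t$. This proves one inequality.

Now fix $t'>\Phi(K)$. The image of $\mathcal S$ under $(t,r)\mapsto(t-t',r-Kt)$ misses the closed nonnegative quadrant. By strict separation there are $u,v\ge0$ with $u(t-t')+v(r-Kt)<0$ on $\mathcal S$. The point $(0,0)$ forces $u>0$, and compactness lets us take $v>0$. With $\beta=K-u/v$, the inequality reads $r-\beta t<(K-\beta)t'$. Hence $\Gamma(\beta)/(K-\beta)<t'$. ∎

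### A.2 Proofs of Theorem 1 and Corollary 1.1

*Upper bound.* Restrict to predictors whose entries are at least $\gamma/m$. On this compact convex set, $L(z)$ is convex and continuous. Mixing a Bayes predictor with the uniform distribution at weight $\gamma$ puts it in the set and costs at most $-\log(1-\gamma)$.

Minimax and Lemma 1 with $a=1$ give (2) up to this cost. Let $\gamma\to0$. The unrestricted minimum is attained by lower semicontinuity, which proves (2). Letting $\varepsilon\to0$ for each fixed $\beta$ and applying Lemma 2 gives $L^*(K)\le\Phi(K)$.

*Lower bound.* We claim that every finitely valued random $p$ with $\mathbb E I_R(p)>K\,\mathbb E I_T(p)$ satisfies
$$L^*(K)\ge\mathbb E\,I_T(p),\qquad\mathrm{err}^*(K)\ge\mathbb E\,e_T(p).\tag{7}$$

Choose $p_1,\dots,p_n$ from the values of $p$, with frequencies tending to their probabilities. Let $P=\bigotimes_kp_k$. Fix $c$ with $\mathbb EI_T(p)<c<\mathbb EI_R(p)/K$, and draw $N=\lceil e^{cn}\rceil$ labelings from $P$.

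For the channel $Z\mapsto V$, the density $\iota$ has mean $(\mathbb EI_R(p)/K+o(1))n$. For the channel $Z\mapsto(Z_k,Y_{-k})$, it has mean $(\mathbb EI_T(p)+o(1))n$, uniformly in $k$. In both cases it is a sum of independent bounded terms, so its variance is $O(n)$.

Apply (C1) to the first channel and (C2) to the others, with $s=\sqrt n$. By Chebyshev's inequality, some codebook makes both of the following $o(1)$:

- the probability of misdecoding $Z$ from $V$;
- the average over $k$ of the $\ell_1$ distance between the law of $(Z_k,Y_{-k})$ and its law under $P$.

Let $A$ be the decoder. The law of $V_{-k}$ is that of $V$ conditioned on an event of probability $1-1/K$. Hence $\varepsilon(z)$ has average $o(1)$ over the codebook. Conditioning the uniform prior on $\mathcal Z_\varepsilon$ therefore changes all the laws by $o(1)$.

Under $P$, the variable $Z_k$ has law $p_k$ and is independent of $Y_{-k}$. So under the conditioned prior, the posterior $q_k$ of $Z_k$ given $Y_{-k}$ satisfies
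$$\frac1n\sum_k\mathbb E\Vert q_k-p_k\Vert_1\to0.$$
The Bayes values of $L$ and $\mathrm{err}$ are $\frac1n\sum_k\mathbb EI_T(q_k)$ and $\frac1n\sum_k\mathbb Ee_T(q_k)$. Both $I_T$ and $e_T$ are uniformly continuous, so (7) follows.

If $K<K^*$, some $p_0$ has $I_R(p_0)>KI_T(p_0)$. Take a random $p$ that attains $\Phi(K)$, and replace it by $p_0$ with arbitrarily small probability. The constraint becomes strict, so (7) gives $L^*(K)\ge\Phi(K)$. If $K>K^*$, then $\Phi(K)=0$. This proves Theorem 1. ∎

*Proof of Corollary 1.1.* By (4), the nearest-column rule has $\mathrm{err}\le2L/\Delta^2$. For $K>K^*$, use (2) with $\beta=K^*$, where $\Gamma(K^*)=0$.

For $1<K<K^*$, apply (7) to $p_0$. If $e_T(p_0)$ were zero, the label would determine the class. Then $I_T(p_0)=H(p_0)\ge I_R(p_0)$, contradicting the choice of $p_0$. ∎

### A.3 Proof of Corollary 1.2

*Part 1.* The constraint in $\Phi$ gives $\Phi(K)\le(\log m)/K$. Let $p_0$ be uniform on two classes with equal columns. It has $H=\log2$, $I_T=0$ and $e_T=1/2$. Thus $K^*=\infty$, and (7) gives $\mathrm{err}^*\ge1/2$. Now replace $p_0$, with probability $c/K$, by a fixed distribution with $I_T>0$. This is feasible for a small constant $c$, so $\Phi(K)=\Omega(1/K)$.

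*Bounds on $\Gamma$ when $D>0$.* Let $p$ attain $\Gamma(\beta)$, and let $T_l$ be a column nearest to $Tp$. Put $q=1-p_l$ and $d_j=\mathrm{KL}(T_j\Vert Tp)$. Since $-p_l\log p_l\le q$,
$$0\le\Gamma(\beta)\le\sum_{j\ne l}p_j\Big(\log\frac e{p_j}-\beta d_j\Big)\le\sum_{j\ne l}e^{-\beta d_j}.\tag{8}$$
The last step maximizes each summand over $p_j$.

We also have $\sum_{j\ne l}p_j\log(e/p_j)\le q\log(em/q)$, and $d_j\ge\Delta^2/2$ by (4). The first sum in (8) is nonnegative, so
$$q\le em\,e^{-\beta\Delta^2/2}.\tag{9}$$
In particular, $\beta q\to0$ as $\beta\to\infty$.

Let $\tau$ be the smallest positive entry of $T$. From $(Tp)_i\le T_{il}+q$ we get
$$d_j\ge\begin{cases}\mathrm{KL}(T_j\Vert T_l)-q/\tau&\text{if this divergence is finite},\\ \tau\log(1/q)-\log(2m)&\text{otherwise}.\end{cases}\tag{10}$$

*Part 3.* Here the second case of (10) holds for every $j\ne l$. If $q>0$, the first sum in (8) is at most
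$$q\big[\log(em/q)-\beta(\tau\log(1/q)-\log(2m))\big].$$
By (9), this is negative for large $\beta$, which is impossible. So $q=0$ and $\Gamma(\beta)=0$ for large $\beta$. Thus $K^*<\infty$.

*Part 2.* Equations (8)–(10) give $\Gamma(\beta)\le(\mu+o(1))e^{-\beta D}$. Taking $\beta=K-1/D$ in Lemma 2 gives the upper bound on $\Phi$. Then (4) gives the upper bound on $\mathrm{err}^*$.

For the lower bounds, take $l$ attaining $\mu$ and fix $0<\theta<e$. Put mass $\theta e^{-KD}$ on each of the $\mu$ classes $j$ with $\mathrm{KL}(T_j\Vert T_l)=D$, and put the rest on $l$. With $q=\mu\theta e^{-KD}$,
$$(1-o(1))\,qD\le I_T(p)\le qD,\qquad H(p)\ge q\,(KD-\log\theta+1-q).$$
The bounds on $I_T$ follow from (10), which holds for any $p$ with $p_l=1-q$, and from the log-loss identity with $\nu=T_l$. Thus $H(p)>KI_T(p)$ for all large $K$, and $K^*=\infty$.

The chosen columns are supported within the support of $T_l$, so $e_T(p)=q$ for small $q$. Apply (7) and let $\theta\uparrow e$. ∎

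### A.4 Proofs of Theorem 2 and Corollary 2.1

*Proof of Theorem 2.* Let $\mathcal N$ be the set of noise matrices whose entries are multiples of $n^{-2}$, so $\log|\mathcal N|=O(\log n)$. Put $s=n^{-1/2}$, write $\Gamma_T$ to show the dependence on $T$, and define the offsets
$$B_T=\inf_{\beta<(1-s)K}\frac{\Gamma_T(\beta)+K\omega(\varepsilon)}{(1-s)K-\beta}.$$

Take any prior on $(Z,T)\in\mathcal Z_\varepsilon\times\mathcal N$, and let $F(b)=I(Z,T;W^b)/n$. As in (5), $F'$ is nonincreasing and $F'(1)$ is the Bayes value of $L$. Use the chain rule, and apply Lemma 1 conditionally on $T$ with $a=1-s$:
$$sF'(1)\le F(1)-F(1-s)\le\frac{\log|\mathcal N|}n+s\,\mathbb EB_T.$$

Now apply minimax to the risks $L-B_T$, over predictors with entries at least $1/(mn)$. This gives one predictor with $L(z)\le B_T+o(1)$ on all of $\mathcal Z_\varepsilon\times\mathcal N$, uniformly in $A$.

Round an arbitrary $T$ to $\bar T\in\mathcal N$, changing each entry by at most $n^{-2}$. The law of $\tilde y$ moves by at most $m/n$ in $\ell_1$. Each divergence in $L$ is at most $\log(mn)$ and changes by $o(1)$. So $L$ changes by $o(1)$.

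For fixed $\beta<K$, continuity gives $\Gamma_{\bar T}(\beta)\to\Gamma_T(\beta)$. The limit superior in the theorem is therefore at most $(\Gamma_T(\beta)+K\omega(\varepsilon))/(K-\beta)$. Let $\varepsilon\to0$ and use Lemma 2. ∎

*Proof of Corollary 2.1.* Call $k$ *bad* if $\Vert\hat p_k-T_{z_k}\Vert_\infty\ge g/4$, and *good* otherwise. By Pinsker's inequality, the expected bad fraction is at most $8L/g^2$.

Suppose that fewer than $\alpha n/2$ examples are bad. Then more than $\alpha n/2$ examples of class $j$ are good, so $t_j>T_{jj}-g/4$. Every example with $\hat p_{kj}\ge T_{jj}+g/4$ is bad, so $t_j<T_{jj}+g/4$. For a good example, the score in (1) therefore exceeds $-g/2$ at its true class and is below $-g/2$ at every other class.

Markov's inequality gives $\mathrm{err}\le(1+2/\alpha)\,8L/g^2\le24L/(\alpha g^2)$. Finally, each misplaced example contributes at most $2/n$ to $\Vert\hat Q-Q\Vert_1$. ∎

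### A.5 Proof of Theorem 3

Class-conditional noise from $\mathcal T$ satisfies Condition 1. So the lower bounds follow from Corollaries 1.1 and 1.2.

For the upper bounds, let $\Delta>0$ be the least total variation distance between two of the sets $\mathcal T_j$. Let $\Gamma_{\mathcal T}=\max_{T\in\mathcal T}\Gamma_T$. Take a finitely supported prior on pairs consisting of a labeling in $\mathcal Z_\varepsilon$ and an allowed noise law. Given $Z$, draw $V$ independently of everything else.

Let $U$ be any function of $(V_{-k},W^b_{-k})$. Given $U=u$ and $Z_k=j$, the law of $Y_k$ is a mixture of members of $\mathcal T_j$, so it lies in $\mathcal T_j$. Hence
$$I(Z;Y_k\mid U=u)\ge I(Z_k;Y_k\mid U=u)=I_{T'}(p)\tag{11}$$
for some $T'\in\mathcal T$, where $p$ is the posterior of $Z_k$.

Identity (5), the equality in (6), and the Fano bound do not require class-conditional noise. By (11), the inequality in (6) holds with $\Gamma_{\mathcal T}$ in place of $\Gamma$.

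Let $\delta$ be the Bayes value of $\mathrm{err}$ given all of $Y$. Hiding labels cannot lower the Bayes error, so (4), (5) and (11) give $G'(b)\ge\Delta^2\delta/2$ for every $b$. Integrating from $\beta/K$ to $1$ yields
$$\delta\le\frac2{\Delta^2}\cdot\frac{\Gamma_{\mathcal T}(\beta)+K\omega(\varepsilon)}{K-\beta}\qquad(0\le\beta<K).$$
By minimax, one randomized estimator meets this bound for every labeling and every allowed noise law. Taking $\beta=K^*_{\mathcal T}$ proves the first claim.

For $R=\mathrm{Id}$, let $(p,T)$ attain $\Gamma_{\mathcal T}(\beta)$. Equations (8) and (9) still hold, so $\Vert Tp-T_l\Vert_1\to0$ as $\beta\to\infty$. Compactness and joint lower semicontinuity of $\mathrm{KL}$ give $d_j\ge D_{\mathcal T}-o(1)$ for all $j\ne l$. Thus $\Gamma_{\mathcal T}(\beta)\le me^{-\beta(D_{\mathcal T}-o(1))}$. Take $\beta=K-1$. ∎

### A.6 Proof of Theorem 4

The set $\mathcal MT=\{MT:M\in\mathcal M\}$ is compact and closed under scaling down. So $R/K\in\mathcal MT$ exactly when $K\ge K_{\rm pr}$. In that case, pruning and relabeling produce a sample with the law of $V$. Output $\hat z_k=A(V_{-k})_k$.

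Otherwise, let $4m\gamma>0$ be the distance from $R/K$ to $\mathcal MT$ in the entrywise maximum norm. Put $C(v,z)_{ij}=\frac1n\#\{k:v_k=i,\ z_k=j\}$. Say that $z$ *accepts* $v$ if $C(v,z)$ is within $\gamma$ of $R/(mK)$.

Let $A_0$ always output the all-ones labeling. Let $A_z(v)=z$ if $z$ accepts $v$, and $A_z(v)=A_0(v)$ otherwise. Call $z$ *balanced* if its class frequencies are within $\gamma/2$ of $1/m$. By Hoeffding's inequality, for large $n$ every balanced $z$ lies in $\mathcal Z_\varepsilon$ for the learner $A_z$.

Draw $Z$ uniformly from $[m]^n$ and run the wrapper against $A_0$. Condition on $\tilde y$ and the wrapper's coins, which fixes all its calls. With $\nu=T\,\mathrm{unif}$, the $Z_k$ are now independent, and
$$\Pr[Z_k=j\mid\tilde y_k=i]=T_{ij}/(m\nu_i).$$
For a call $v$, the conditional mean of $C(v,Z)$ is $M'T/m$, where
$$M'_{i'i}=\frac{\#\{k:v_k=i',\ \tilde y_k=i\}}{n\nu_i}.$$
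Columns with $\nu_i=0$ are set to zero.

With probability $1-o(1)$ over $\tilde y$, each label $i$ occurs at most $(1+\gamma)n\nu_i$ times. Then $M'/(1+\gamma)\in\mathcal M$ for every $v$, so $M'T$ is within $\gamma$ of $\mathcal MT$. Some entry of the conditional mean is therefore at least $3\gamma$ from the corresponding entry of $R/(mK)$. By Hoeffding's inequality, $Z$ accepts $v$ with probability at most $e^{-8\gamma^2n}$.

Take $c=\gamma^2$. With probability $1-o(1)$ no call is accepted, and the runs against $A_0$ and $A_Z$ coincide. The run against $A_0$ depends only on $\tilde y$ and the coins, so its mean error is at least $e_T(\mathrm{unif})$. Since $Z$ is balanced with probability $1-o(1)$, some balanced $z$ satisfies the claimed bound.

Finally, $e_T(\mathrm{unif})=0$ would mean that each label determines its class. One could then simulate $R$ exactly, giving $K_{\rm pr}=1$, a contradiction. ∎

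## Appendix B. Calculations for Section 5

**Symmetric binary noise.** Let $\kappa$ be the right side of (3), and let $f=\kappa I_T-I_R$ as a function of $p\in[0,1/2]$. Since $\kappa=I_R'(0)/I_T'(0)$, we have $K^*\ge\kappa$ and $f(0)=f'(0)=0$. Symmetry gives $f'(1/2)=0$.

Put $c_\eta=\eta(1-\eta)/(1-2\eta)^2$. Then $-I_T''(p)=1/(c_\eta+p(1-p))$, so $f''$ has the sign of
$$\frac{c_\eta+p(1-p)}{c_\sigma+p(1-p)}-\kappa.$$
This expression is decreasing because $c_\eta>c_\sigma$. Thus $f'$ first rises and then falls between its two zeros. It follows that $f'\ge0$ and $f\ge0$, which proves (3).

**Pair flips.** The function $\phi(x,y)=x\log\frac{x+y}x+y\log\frac{x+y}y$ is homogeneous of degree one and increasing in each argument. For a class $Z\sim p$ with noisy label $Y$,
$$H(Z\mid Y)=\sum_i\phi\big((1-\eta)p_i,\eta p_{i-1}\big)\le(1-\eta)\sum_i\phi(p_i,p_{i-1}).$$
The $m$-cycle is the union of two perfect matchings. Let $E_1$ and $E_2$ be the edges containing $Z$ in these matchings. Together they determine $Z$, so the last sum is
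$$H(Z\mid E_1)+H(Z\mid E_2)=2H(Z)-H(E_1)-H(E_2)\le H(Z).$$
Hence $I_T\ge\eta H$. For $p=(1-q,q,0,\dots,0)$ with $q\to0$, we have $I_T=\eta q\log(1/q)+O(q)$ and $H=q\log(1/q)+O(q)$. So $K^*=1/\eta$.

**Pruning and relabeling.** Every row of $MT$ is a nonnegative combination of rows of $T$. In the first line of the table, the two entries of such a row have ratio at most $4$, whereas $R$ requires $19$. In the other two lines, every nonzero such row has at least two nonzero entries, whereas $R=\mathrm{Id}$ requires exactly one. So $K_{\rm pr}=\infty$ in all three cases.
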